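# Collaborative Machine Learning with Manipulation-Proof Model Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *machine learning* (ML), parties can be rewarded for their data with models whose values are set by Shapley values. However, a party keeps any data it does not submit and can train its reward further on that data. It can also spread its data over several names and pool the rewards. This paper asks which reward values can be delivered so that neither manipulation pays. We show that the $\rho$-Shapley rewards of Sim et al. (2020) cannot. For every $\rho>0$ and every way of realizing them, some party gains by withholding data, already in Bayesian linear regression with two parties. We then characterize the manipulation-proof rules among those that compare Shapley values in pairs. In particular, comparing a party with each other party, instead of only with the best one, gives a scheme that can be made manipulation-proof exactly when $\rho\le1$. Our realization works for any number of parties and any monotone data valuation. For every random seed, all the data that a manipulating party can collect is contained in its honest reward. At $\rho=1$, the scheme gives the smallest rewards that any individually rational function of the Shapley values can give.

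## 1. Introduction

Hospitals, farms and other data owners can obtain better models by training on their combined data. To encourage this without money, Sim et al. (2020) reward each party with a model. They value data by its *information gain* (IG) on the model parameters and compute the Shapley value $\phi_i$ of each party $i$. Party $i$ then receives a model worth a fraction $(\phi_i/\max_j\phi_j)^\rho$ of the best available one.

Their parties are assumed to be honest, and their strict monotonicity property seems to justify this: submitting more data earns a more valuable reward. But the reward is not all that a party ends up with. A hospital that holds back some records still owns them and can update its reward with them. It can also register its departments as separate parties and combine what they receive.

*Can a party gain from the data it holds back?* It can, for every $\rho>0$. The cause lies in the reward values themselves, so no other method of degrading the models removes the gain. A model reward must omit something, and the central party cannot know which omissions the recipient is able to fill.

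*Which reward values can be protected?* We give a necessary and sufficient condition for rules that compare Shapley values in pairs. It leads to a small change in the formula of Sim et al.: the largest Shapley value is replaced by that of each stronger party in turn.

*How should these values be realized?* We place the other parties in a random queue and release their data until a randomly closed gate is reached. The closing probabilities deliver the prescribed value exactly, and no manipulation can lower any of them.

Our contributions are:

- Proving that the $\rho$-Shapley rule has no withholding-proof realization (Sec. 3);
- Characterizing the pairwise rules that resist withholding, false names and pooling, and deriving a fair scheme that also attains the smallest individually rational rewards (Secs. 4.1 and 4.2); and
- Constructing a realization for every monotone valuation, with a polynomial-time sampling version that remains exactly manipulation-proof and a Gaussian version that is withholding-proof (Sec. 4.3).

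Gafni & Tennenholtz (2022) discuss the attack of sharing little and finishing the training locally. The closest positive result is by Colin-Mourre et al. (2026), whose contract is strategyproof for competing firms that keep their undeclared data. Their data is i.i.d., so datasets differ only in size. The contract of Hakim et al. (2026) likewise matches quantities of data, and Brânzei et al. (2019) treat specific tasks such as set union. Tay et al. (2022) and Filter et al. (2025) propose other fair rules for replicable rewards.

For heterogeneous data, Sim et al. (2026) use a hidden validation set to make truthful submission maximize a party's expected Shapley value at equilibrium. They cover falsified data, which we do not. However, they allow one name per party, and they note that their proof does not extend to rewards scaled by the largest Shapley value. Shapley *payments* are vulnerable to replication (Agarwal et al., 2019) and cannot be false-name-proof (Burnat & Davidson, 2026). We know of no earlier mechanism that delivers prescribed Shapley-based rewards for heterogeneous data and resists both withholding and false names.

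## 2. Problem Formulation

**Data and values.** Let $\theta$ be the model parameters. A *record* $e$ has a fixed input and a random output $Y_e$. The value of a finite set $D$ of records is $V(D)\triangleq\mathbb I(\theta;Y_D)<\infty$. It depends on which records are in $D$, and not on their observed outputs.

A *profile* consists of a finite set $N$ of $n$ names, taken from a countable pool, and a finite set $D_i$ of records for each $i\in N$. For $C\subseteq N$, let $D_C\triangleq\bigcup_{i\in C}D_i$ and $v_C\triangleq V(D_C)$, and write $v_i$ for $v_{\{i\}}$. The Shapley value $\phi_i$ is the expectation of $v_{S\cup\{i\}}-v_S$, where $S$ is the set of names before $i$ in a uniformly random order. Thus $\phi_i\ge0$ and $\sum_i\phi_i=v_N$. Let $\phi^*\triangleq\max_i\phi_i$.

Our main example is *Bayesian linear regression* (BLR), where $\theta\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $Y_e=\mathbf x_e^\top\theta+\mathcal N(0,1)$ with independent noises. Here
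$$V(D)=\tfrac12\log\det\Pi(D),\qquad \Pi(D)\triangleq\mathbf I+\sum_{e\in D}\mathbf x_e\mathbf x_e^\top .$$

**Rules.** A *rule* maps each game $(v_C)_{C\subseteq N}$ to reward values $(r_i)_{i\in N}$. Sim et al. (2020) consider the following incentives.

- **R1–R3.** $0\le r_i\le v_N$ for all $i$, and $r_i=v_N$ for some $i$.
- **R4 (individual rationality).** $r_i\ge v_i$ for all $i$.
- **R5 (fairness).** The following four conditions hold.
  - **F1.** If all marginal contributions of $i$ are zero, then $r_i=0$.
  - **F2.** If $v_{C\cup\{i\}}=v_{C\cup\{j\}}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
  - **F3.** If $v_{C\cup\{i\}}\ge v_{C\cup\{j\}}$ for all such $C$, at least once strictly, then $r_i>r_j$.
  - **F4.** If $v'$ arises from $v$ by raising the values of one or more coalitions containing $i$, and $v'_N>r_i$, then $r'_i>r_i$.
- **R6 (stability).** $r_i\ge v_{C_i}$ for all $i$, where $C_i\triangleq\{j:\phi_j\le\phi_i\}$.
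- **R7 (group welfare).** A larger $\sum_i r_i$ is preferred.

Their *$\rho$-Shapley rule* is $r_i=(\phi_i/\phi^*)^\rho v_N$. It satisfies R1–R3 and R5, and it satisfies R4 and R6 when $\rho$ is below data-dependent thresholds.

**Mechanisms.** A *mechanism* computes a reward $R_i$ for each name from the submitted data and an independent random seed. As in Sim et al. (2020), $R_i$ includes the recipient's own submitted data, and the model reward is the posterior $p(\theta\mid R_i)$. The mechanism *realizes* a rule if $\mathbb I(\theta;R_i)=r_i$ on every profile.

**Definition 1 (Withholding-Proofness).** Let $R'_i$ be the reward of party $i$ when it submits only a subset of $D_i$. A mechanism is *withholding-proof* if, for every profile, party and subset,
$$\mathbb I(\theta;R'_i,Y_{D_i})\le\mathbb I(\theta;R_i).$$

Property F4 makes this comparison without $Y_{D_i}$ on the left-hand side.

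Our negative results concern Definition 1 and allow all mechanisms. Our positive results give a stronger guarantee using *coalition lotteries*, a form of reward also used by Bhaskara et al. (2024). The seed selects a coalition $T_i\ni i$, and the model for $i$ is trained on $D_{T_i}$. Since $T_i$ is independent of $\theta$ and of the outputs, the IG of this reward is $\mathbb E[v_{T_i}]$. We use the same expression as the reward value for any other *monotone valuation* $V$, meaning that $V(\emptyset)=0$ and adding records never lowers $V$.

**Definition 2 (Manipulation-Proofness).** A *manipulation* by party $i$ replaces $i$ with a finite set $A$ of names not used by the other parties. Each $a\in A$ submits a subset of $D_i$ and receives a coalition $T'_a$. A coalition lottery is *manipulation-proof* if, for every profile, manipulation and seed,
$$T'_a\setminus A\subseteq T_i\qquad\text{for all }a\in A.$$

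The subsets may overlap and need not cover $D_i$. Under Definition 2, the withheld records and all pooled rewards together use only data that the honest reward already uses. This implies Definition 1. It also makes honesty optimal for any party that prefers more data, whatever its test queries and whatever the others submit.

## 3. Manipulation of Model Rewards

In BLR, call a record a *probe* of coordinate $k$ if its input is $\sqrt{e^{2L}-1}$ times the $k$-th unit vector. One probe has value $L$, and two probes of the same coordinate have value less than $L+\frac12\log2$. Values add across coordinates. So, as $L\to\infty$, $v_C/L$ tends to the number of coordinates probed by $C$.

Let party 1 probe coordinates $m_0+1,\dots,d$. Let party 2, using its own records, probe $m$ coordinates that include $1,\dots,m_0$. The game does not depend on which further coordinates these are, so a rule assigns party 2 a value $r(m)$.

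**Lemma 1.** *If the rule has a withholding-proof realization, then for $m_0\le m<m'<d$,*
$$r(m')\ \ge\ r(m)+\frac{m'-m}{d-m}\,\bigl(dL-r(m)\bigr).\tag{1}$$

The proofs for this section are in Appendix A. They show that, under any realization, some party with $m'$ probes obtains at least the right-hand side of (1) by submitting only $m$ of them.

**Example 1.** Take $\rho=1$, $d=10$ and $m_0=2$, and measure values in units of $L$ as $L\to\infty$. If party 2 submits three probes, then $\phi=(7.5,\,2.5)$ and it receives $10/3$. If it submits two, then $\phi=(8,\,2)$ and it receives only $2.5$, as F4 promises. But for some choice of the withheld probe, training on it raises this to at least $2.5+7.5/8=3.4375>10/3$.

Now consider any two-party rule that is a symmetric continuous function of the Shapley values, scales linearly with them, and gives $v_N$ to the stronger party. For some continuous $\psi:[0,1)\to\mathbb R$, it has the form
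$$r_2=v_N-\psi(\phi_2/\phi_1)\,(\phi_1-\phi_2)\qquad\text{when }\phi_2<\phi_1.\tag{2}$$
Thus $\psi$ is the penalty per unit of difference between the Shapley values.

**Theorem 1.** *Suppose that rule (2) has a withholding-proof realization for two parties with disjoint data in BLR of every dimension. Then $\psi$ is nonincreasing and takes values in $[0,1]$.*

**Corollary 1.** *For every $\rho>0$, the $\rho$-Shapley rule has no such realization. For $0<\rho\le1$, the same holds for every rule that agrees with it on the two-party games where it satisfies R4 and R6.*

So it does not help to lower $\rho$ whenever R4 or R6 requires it. Nor does it help to raise $r_i$ to $v_i$ when needed, as Tay et al. (2022) do for synthetic data rewards.

False names can do much more damage.

**Example 2.** Let $d=1$ and $0<\rho<1$. Party 1 has one record with input $1$. Party 2 has $k$ records with input $\sqrt{\varepsilon/k}$ and submits them under $k$ names. Suppose that the $\rho$-Shapley values are realized by the noise injection of Sim et al. (2020), independently for each name. As $k\to\infty$, the value of what party 2 can assemble tends to $v_N$, however small $\varepsilon>0$ is.

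## 4. Manipulation-Proof Reward Scheme with Model Rewards

We first show that the condition in Theorem 1 is sufficient for any number of parties (Sec. 4.1). We then choose a fair rule that meets it (Sec. 4.2) and describe the realization (Sec. 4.3).

### 4.1 Pairwise Rules

Rule (2) extends to $n$ parties by applying one penalty for each stronger party.

**Definition 3 (Pairwise Rule).** For a continuous $\psi:[0,1)\to\mathbb R$, let
$$r_i^\psi\triangleq v_N-\sum_{j:\ \phi_j>\phi_i}\psi(\phi_i/\phi_j)\,(\phi_j-\phi_i).\tag{3}$$

**Theorem 2.** *The following statements are equivalent.*

*(a) $\psi$ is nonincreasing and takes values in $[0,1]$.*

*(b) $r^\psi$ has a withholding-proof realization for two parties with disjoint data in BLR of every dimension.*

*(c) For every monotone valuation, a manipulation-proof coalition lottery realizes $r^\psi$ for all numbers of parties.*

Its proof is in Appendix B. Thus a pairwise rule that resists withholding in two-party BLR can be protected against every manipulation in Definition 2. Statement (c) needs neither submodularity nor conditional independence. The central party also need not detect which names belong together.

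### 4.2 Reward Scheme with Fairness Guarantees

Since $v_N=\sum_j\phi_j$, the $\rho$-Shapley reward equals $\sum_j\phi_j(\phi_i/\phi^*)^\rho$. Replacing $\phi^*$ in each summand gives the *pairwise $\rho$-Shapley rule*
$$r_i\triangleq\sum_{j:\ \phi_j>0}\phi_j\left(\frac{\phi_i}{\max(\phi_i,\phi_j)}\right)^{\rho}.\tag{4}$$

**Theorem 3.** *Let $\rho>0$. Rule (4) has a manipulation-proof realization for every monotone valuation if and only if $\rho\le1$. In that case:*

- *it satisfies R1–R4 and F1–F3 in every monotone game;*
- *it satisfies F4 when $\rho<1$, and when $\rho=1$ it satisfies F4 for all changes with $v'_i>v_i$; and*
- *it gives every party at least its $\rho$-Shapley reward. Hence its group welfare is at least as large, and it satisfies R6 whenever the $\rho$-Shapley rule does.*

Its proof is in Appendix C. The condition $v'_i>v_i$ is automatic when the change in F4 comes from added records and $V$ is submodular, as in the setting of Sim et al. (2020). Individual rationality no longer restricts $\rho\in(0,1]$, so $\rho$ can be fixed before any data is seen.

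Rewarding everyone with $v_N$ would trivially prevent manipulation. It is therefore natural to ask how small manipulation-proof rewards can be. At $\rho=1$, rule (4) becomes
$$r_i=\sum_{j\in N}\min(\phi_i,\phi_j).\tag{5}$$

**Proposition 1.** *A rule that depends only on the vector of Shapley values satisfies R4 in all IG games if and only if it always gives every party at least (5).*

Its proof, also in Appendix C, uses the airport games of Littlechild & Owen (1973). The proposition is not restricted to pairwise rules. Together with Theorem 3, it shows that manipulation-proofness forces no larger rewards than individual rationality already does. Sums of the form (5) occur in serial cost sharing (Moulin & Shenker, 1992). When $V$ counts records and the datasets are disjoint, (5) is the amount of data that a party holds under the contract of Hakim et al. (2026).

Proposition 1 also shows why the comparison with $\phi^*$ must be changed. By taking $\phi=(1,u,\dots,u)$, an individually rational rule $f(\phi_i/\phi^*)\,v_N$ needs $f(u)\ge nu/(1+(n-1)u)$. If one function $f\le1$ is used for all $n$, this forces $f=1$ on $(0,1]$, which violates F3.

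### 4.3 Realizing the Reward Values

Let $\psi$ satisfy Theorem 2(a). The seed consists of independent uniform variables on $[0,1]$: one variable $U$, and two variables $t_j,W_j$ for each name $j$. The times $t_j$ arrange the names in a queue, with ties broken by a fixed order. All recipients share the seed.

Fix a recipient $i$. For $j\in N\setminus\{i\}$, let $S_j$ be the set of names in $N\setminus\{i\}$ that precede $j$, and define
$$h_j\triangleq v_{S_j\cup\{i\}},\qquad g_j\triangleq v_{S_j\cup\{j\}}-h_j,\qquad \gamma_j\triangleq\mathbb E[g_j].$$
It is known that $\gamma_j=\phi_j-\phi_i$ (e.g., Jia et al., 2019). Write $x^+\triangleq\max(x,0)$. The *gate mechanism* has three steps.

1. **Charges.** If $\gamma_j\le0$, set $b_j\triangleq0$. Otherwise, set
$$u_j\triangleq\frac{\phi_i}{\phi_i+\gamma_j},\qquad \tau_j\triangleq\min\{\tau\ge0:\ \mathbb E[\min(g_j,\tau)]\ge0\},$$
$$b_j\triangleq\mathbf 1\{U<\psi(u_j)\}\,(g_j-\tau_j)^+ .$$

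2. **Gates.** Set
$$q_j\triangleq v_N-\sum_{k\in N\setminus\{i\}\text{ after }j}b_k,\qquad p_j\triangleq\frac{b_j}{q_j-h_j},$$
with $p_j\triangleq0$ if $b_j=0$. The gate in front of $j$ is *closed* if $W_j<p_j$.

3. **Reward.** Let $T_i\triangleq S_j\cup\{i\}$ for the first closed gate $j$. If no gate is closed, let $T_i\triangleq N$.

The threshold $\tau_j$ turns $g_j$ into a nonnegative variable with the same mean. Closing gate $j$ lowers the recipient's expected value from $q_j$ to $h_j$, so this gate costs exactly $b_j$ on average once it is reached.

Now suppose that $b_j>0$ and a manipulation lowers $h_j$ by $\delta$. We show in Appendix B that the numerator of $p_j$ then grows by at least $\delta$, while its denominator grows by at most $\delta$. Since $p_j\le1$, the ratio cannot fall. So a gate that is closed to the honest party is closed to all of its false names.

**Sampling.** The exact expectations involve exponentially many coalitions. To avoid this, add to the seed $M$ independent copies $t^{(1)},\dots,t^{(M)}$ of the times and independent uniform variables $s^{(1)},\dots,s^{(M)}$. Choose the actual queue uniformly among these copies. Replace the expectations defining $\gamma_j$ and $\tau_j$ with averages over the copies. Replace $\phi_i$ with the average of $v_{Z_\ell\cup\{i\}}-v_{Z_\ell}$, where $Z_\ell\triangleq\{k\in N\setminus\{i\}:t_k^{(\ell)}<s^{(\ell)}\}$.

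**Proposition 2.** *The sampled mechanism uses $O(Mn^2)$ evaluations of $V$ and is manipulation-proof for every $M\ge1$. Its reward values converge to $r^\psi$ as $M\to\infty$. For rule (5), the error is at most $(n-1)v_N/\sqrt M$.*

Its proof is in Appendix D.

**Noise injection.** The parties may prefer a model of fixed quality to a lottery. In BLR, we can replace the random posterior precision $\Pi(D_{T_i})$ with its matrix geometric mean.

**Theorem 4.** *Consider BLR with disjoint datasets, and let $\psi$ satisfy Theorem 2(a). Then $r^\psi$ can be realized by giving each party its own data and a linear function of the others' outputs with added Gaussian noise. The posterior covariance is nonrandom. If a party withholds records and later trains on them, its posterior covariance is at least its honest one in the positive semidefinite order.*

Its proof is in Appendix E. Withholding therefore cannot reduce the predictive variance at any test input.

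## 5. Examples and Discussion

**Individual rationality.** Sim et al. (2020) consider $v_1=7$, $v_2=5$ and $v_N=8$, so that $\phi=(5,3)$. Their rule with $\rho=1$ gives party 2 only $4.8<v_2$. Rule (5) gives it $6$, which is realized by closing the only gate with probability $2/3$.

**Withholding.** In Example 1, rule (5) closes the gate to an honest party 2 with probability $5/7$ and gives it value $5$. Withholding the third probe raises this probability to $3/4$. After training on that probe, the party has value $\frac34\cdot3+\frac14\cdot10=4.75<5$.

**Limitations.** We assume that records cannot be forged and that a record submitted twice is counted once. Some such assumption is needed because undetected duplicates inflate IG (Sim et al., 2026). Our parties care only about their own models, and we do not consider agreements between distinct parties. For more than two parties, Theorem 2 characterizes only pairwise rules. Theorem 4 covers withholding, but we do not claim that it prevents pooling. Stability still depends on the game and on $\rho$.

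## 6. Conclusion

The incentive created by a model reward depends on what its recipient can combine it with. Once withheld data is counted, no realization of the $\rho$-Shapley rule makes full submission always optimal. Comparing Shapley values in pairs removes this problem, and the gate mechanism then also prevents gains from false names and pooling under every monotone valuation. It remains open to characterize the manipulation-proof rules that are not pairwise, and to decide whether Gaussian noise injection can realize (4) while preventing pooling.

## A. Proofs for Sec. 3

### A.1 Proof of Lemma 1

Let $R$ be the reward of party 2 when it submits probes of coordinates $1,\dots,m$. For $k>m$, let $Z_k$ be the output of a further probe of coordinate $k$ that has not been submitted. For $K\subseteq\{m+1,\dots,d\}$, define $J(K)\triangleq\mathbb I(\theta;R,Z_K)$.

We have $J(\emptyset)=r(m)$. Since $R$ contains the submitted probes, $J(\{m+1,\dots,d\})\ge dL$.

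For $k\notin K$, the noise in $Z_k$ is independent of $(\theta,R,Z_K)$. In terms of differential entropy,
$$J(K\cup\{k\})-J(K)=\mathbb H(Z_k\mid R,Z_K)-\mathbb H(Z_k\mid\theta).$$
This is nonincreasing in $K$. Hence, if the $d-m$ coordinates are added in uniformly random order, the expected increments of $J$ are nonincreasing. The first $m'-m$ of them account for at least a fraction $(m'-m)/(d-m)$ of their total. So some $K$ of size $m'-m$ has $J(K)$ at least the right-hand side of (1).

A party that owns the first $m$ probes and those in $K$ obtains $J(K)$ by withholding the latter. It obtains $r(m')$ by submitting everything. Definition 1 now gives (1). ∎

The attack needs only the posterior $p(\theta\mid R)$, which the party can update with $Z_K$ by Bayes' rule.

### A.2 Proof of Theorem 1

Take $m_0=0$, fix $m<d$, and let $L\to\infty$. Then $v_1=dL$, $v_2=mL$ and $v_N=dL+O(1)$. Hence $\phi_1-\phi_2=(d-m)L$ and $\phi_2/\phi_1\to m/(2d-m)$. By (2),
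$$\frac{dL-r(m)}{(d-m)L}\ \longrightarrow\ \psi\!\left(\frac{m}{2d-m}\right).\tag{6}$$
Every realization has $v_2\le r(m)\le v_N$, so the limit lies in $[0,1]$.

Inequality (1) says that the left-hand side of (6) is nonincreasing in $m$. Any two rationals $0\le u<u'<1$ can be written as $m/(2d-m)$ and $m'/(2d-m')$ with a common $d$ and $m<m'<d$. So $1\ge\psi(u)\ge\psi(u')\ge0$, and continuity extends this to real arguments. ∎

### A.3 Proof of Corollary 1

For the $\rho$-Shapley rule, $\psi(u)=(1+u)(1-u^\rho)/(1-u)$. As $\epsilon\downarrow0$,
$$\psi(1-\epsilon)=2\rho-\rho^2\epsilon+O(\epsilon^2).$$
Thus $\psi$ takes values below its limit $2\rho$ at $1$, so it is not nonincreasing. Theorem 1 gives the first claim.

For the second claim, let $\rho<1$. Then $\psi$ takes a value below $\min(1,2\rho)$. For $\rho\le1/2$, this follows from the expansion above. For $\rho>1/2$, it follows from $\psi(u)=1-u^\rho+O(u)$ as $u\downarrow0$. Since $\psi$ is continuous and tends to $2\rho$ at $1$, there are rationals $u<u'$ with $\psi(u)<\psi(u')<1$.

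By (6), the two corresponding games violate (1) for large $L$, and both have $r_2>v_2$. With two parties, this gives R4 and R6. For $\rho=1$, the two games in Example 1 have the same properties. Lemma 1 uses the rule only on these two games. ∎

### A.4 Proof for Example 2

Here $v_N=\frac12\log(2+\varepsilon)$. By submodularity, the Shapley value of each false name is at least its marginal contribution to all the other names, which is $\Omega(1/k)$. Since $\phi^*\le v_N$, its prescribed reward is $\Omega(k^{-\rho})$. For large $k$, this exceeds the value $O(1/k)$ of its own record.

Noise injection adds variance $\eta$ to the output of every other name. The resulting value is at most $\frac12(\varepsilon/k+(1+\varepsilon)/\eta)$, so $\eta=O(k^\rho)$.

Party 2 knows all its own outputs. Each posterior mean therefore reveals the output of party 1 up to independent Gaussian noise of variance at most $(1+\varepsilon)\eta$. Averaging over the $k$ names leaves variance $O(k^{\rho-1})\to0$. Together with its own records, party 2 thus has value tending to $v_N$. ∎

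## B. Proof of Theorem 2

Statement (c) implies (b) by Sec. 2, and (b) implies (a) by Theorem 1. We assume (a) and prove (c) for the gate mechanism. Fix a recipient $i$ and let $O\triangleq N\setminus\{i\}$.

### B.1 The Mechanism Is Well Defined

We first verify that $\gamma_j=\phi_j-\phi_i$. Draw $t$ uniformly from $[0,1]$, and let $S$ contain each name in $N\setminus\{i,j\}$ independently with probability $t$. Then $(t,S)$ has the law of $(t_j,S_j)$. Conditioning on whether $i$ precedes $j$ gives
$$\phi_j=\mathbb E\bigl[(1-t)(v_{S\cup\{j\}}-v_S)+t\,(v_{S\cup\{i,j\}}-v_{S\cup\{i\}})\bigr].$$
Subtracting the same formula with $i$ and $j$ exchanged yields $\phi_j-\phi_i=\mathbb E[v_{S\cup\{j\}}-v_{S\cup\{i\}}]=\gamma_j$.

Suppose that $\gamma_j>0$, so $u_j=\phi_i/\phi_j\in[0,1)$. The function $\tau\mapsto\mathbb E[\min(g_j,\tau)]$ is continuous and nondecreasing. It is at most $0$ at $\tau=0$ and equals $\gamma_j$ for large $\tau$. Hence $\tau_j$ exists and $\mathbb E[\min(g_j,\tau_j)]=0$. It follows that $\mathbb E[(g_j-\tau_j)^+]=\gamma_j$. Since $U$ is independent of the queue and $\psi(u_j)\in[0,1]$,
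$$\mathbb E[b_j]=\psi(\phi_i/\phi_j)(\phi_j-\phi_i).\tag{7}$$

For every $j\in O$, monotonicity gives
$$0\le b_j\le g_j^+\le v_{S_j\cup\{i,j\}}-v_{S_j\cup\{i\}}.$$
The upper bounds for the names after $j$ telescope to $v_N-v_{S_j\cup\{i,j\}}$. Therefore
$$q_j\ \ge\ v_{S_j\cup\{i,j\}}\ \ge\ h_j+b_j.\tag{8}$$
So the denominator of $p_j$ is positive whenever $b_j>0$, and $p_j\in[0,1]$.

### B.2 Proof of the Reward Values

Condition on the queue and on $U$. We claim that a recipient who starts just past gate $j$ has expected final value $q_j$. For the last gate, this value is $v_N=q_j$. If the claim holds for $j$, then a recipient who starts just before gate $j$ has expected final value
$$p_jh_j+(1-p_j)q_j=q_j-b_j.$$
This equals $q_k$ for the preceding gate $k$, which completes the backward induction.

At the front of the queue, the expected value is $v_N-\sum_{j\in O}b_j$. Taking expectations and using (7) gives $\mathbb E[v_{T_i}]=r_i^\psi$.

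### B.3 Proof of Manipulation-Proofness

Consider a manipulation by $i$, let $N'\triangleq O\cup A$, and fix $a\in A$. Primes denote quantities for recipient $a$ in the manipulated profile, computed from the same seed. The names in $A$ hold only records of $D_i$. Hence
$$v_C\ \le\ v'_{C'}\ \le\ v_{C\cup\{i\}}\qquad\text{whenever }C'\subseteq N'\text{ and }C'\cap O=C.\tag{9}$$

*The Shapley value cannot rise.* Let $s$ be an independent uniform variable. Put $Z\triangleq\{k\in O:t_k<s\}$ and $Z'\triangleq\{k\in N'\setminus\{a\}:t_k<s\}$. By (9),
$$v'_{Z'\cup\{a\}}-v'_{Z'}\ \le\ v_{Z\cup\{i\}}-v_Z.\tag{10}$$
Taking expectations gives $\phi'_a\le\phi_i$.

*The charges cannot fall.* Let $j\in O$ and $\delta_j\triangleq h_j-h'_j$. Since $S'_j\cap O=S_j$, (9) gives, for every seed,
$$\delta_j\ge0\qquad\text{and}\qquad g'_j\ge g_j+\delta_j.\tag{11}$$
Suppose that $b_j>0$. Then $\gamma_j>0$, $U<\psi(u_j)$ and $g_j>\tau_j$. Because (11) holds for every seed, $\gamma'_j\ge\gamma_j>0$ and $\tau'_j\le\tau_j$. Together with $\phi'_a\le\phi_i$, the first of these inequalities gives $u'_j\le u_j$. As $\psi$ is nonincreasing, $U<\psi(u'_j)$. Thus
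$$b_j>0\quad\Longrightarrow\quad b'_j=g'_j-\tau'_j\ \ge\ b_j+\delta_j.\tag{12}$$
In particular, $b'_k\ge b_k$ for all $k\in O$.

*Closed gates stay closed.* We have $v'_{N'}\le v_N$, and the charges at the other false names are nonnegative. So $q'_j\le q_j$ for every $j\in O$. If gate $j$ is closed in the honest profile, then $b_j>0$. By (12) and (8),
$$p'_j=\frac{b'_j}{q'_j-h'_j}\ \ge\ \frac{b_j+\delta_j}{q_j-h_j+\delta_j}\ \ge\ \frac{b_j}{q_j-h_j}=p_j>W_j.$$
Hence gate $j$ is also closed to $a$.

If no gate is closed in the honest profile, then $T_i=N$ and there is nothing to prove. Otherwise, let $j$ be the first closed gate. Then $T'_a\subseteq S'_j\cup\{a\}$, so $T'_a\setminus A\subseteq S_j\subseteq T_i$. ∎

## C. Proofs for Sec. 4.2

### C.1 Proof of Theorem 3

Rule (4) equals (3) with $\psi_\rho(u)\triangleq(1-u^\rho)/(1-u)$. This is the slope of the chord of $x\mapsto x^\rho$ between $u$ and $1$. It is positive and equals $1$ at $u=0$. It is strictly decreasing for $\rho<1$, constant for $\rho=1$, and strictly increasing for $\rho>1$. The first claim follows from Theorem 2. Now let $\rho\le1$.

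**R1–R4.** Each summand of (4) lies in $[0,\phi_j]$ and equals $\phi_j$ when $\phi_i=\phi^*$. This gives R1–R3. Also, $r_i=\mathbb E[v_{T_i}]\ge v_i$ because $i\in T_i$.

**F1–F3.** Their premises imply $\phi_i=0$, $\phi_i=\phi_j$ and $\phi_i>\phi_j$, respectively (Sim et al., 2020, Proposition 1). So F1 and F2 follow from (4). For F3, each summand of $r_i$ is at least the corresponding summand of $r_j$, and the summand indexed by $i$ is strictly larger.

**F4.** Here primes refer to the improved game. The premise gives $\phi'_i>\phi_i$, $v'_N\ge v_N$, and $g'_j\le g_j$ for every $j\ne i$. Hence $\gamma'_j\le\gamma_j$, and $u'_j>u_j$ whenever $\gamma'_j>0$. So no penalty in (3) appears or increases.

If party $i$ had no penalty, then $r'_i=v'_N>r_i$ by the premise. Otherwise, take $j$ with $\gamma_j>0$. For $\rho<1$, its penalty disappears or strictly decreases because $\psi_\rho$ is strictly decreasing. For $\rho=1$ and $v'_i>v_i$, we have $\gamma'_j<\gamma_j$ because $S_j=\emptyset$ with positive probability. In both cases, $r'_i>r_i$.

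**R6 and R7.** Since $\max(\phi_i,\phi_j)\le\phi^*$, rule (4) gives $r_i\ge(\phi_i/\phi^*)^\rho v_N$. Condition R6 consists only of lower bounds on the rewards. ∎

### C.2 Proof of Proposition 1

Rule (5) satisfies R4 by Theorem 3, and so does any larger rule.

Conversely, take any vector $0\le\phi_1\le\dots\le\phi_n$ and set $\phi_0\triangleq0$. Let $\theta$ have independent discrete components, where $\theta_k$ has entropy $(n-k+1)(\phi_k-\phi_{k-1})$. Let party $i$ observe $\theta_1,\dots,\theta_i$ without noise.

The Shapley value divides the entropy of $\theta_k$ equally among its $n-k+1$ observers. So the Shapley vector of this game is $\phi$. Moreover,
$$v_i=\sum_{k\le i}(n-k+1)(\phi_k-\phi_{k-1})=\sum_{j\in N}\min(\phi_i,\phi_j).$$
Condition R4 in this game gives the required bound at $\phi$. ∎

## D. Proof of Proposition 2

Each recipient needs $O(n)$ coalition values per copy, which gives the stated count. Inequalities (10) and (11) hold for each copy separately. Hence Appendix B.3 applies with averages in place of expectations.

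Given the copies, the actual queue follows their empirical distribution. By the arguments in Appendices B.1 and B.2, the conditional reward value is $v_N-\sum_{j\ne i}f(\hat\phi_i,\hat\gamma_j)$, where hats denote sample averages and
$$f(x,\gamma)\triangleq\begin{cases}\gamma\,\psi\bigl(x/(x+\gamma)\bigr)&\text{if }\gamma>0,\\[2pt] 0&\text{otherwise.}\end{cases}$$
This function is continuous on $[0,\infty)\times\mathbb R$ and satisfies $0\le f\le\gamma^+$. Convergence follows from the law of large numbers and bounded convergence.

For rule (5), $f(x,\gamma)=\gamma^+$. Since $|g_j|\le v_N$, each of the $n-1$ terms has expected error at most $\mathbb E|\hat\gamma_j-\gamma_j|\le v_N/\sqrt M$. ∎

## E. Proof of Theorem 4

Let $\mathbf F$ be a random positive definite matrix with finitely many values. Its *Karcher mean* $\Lambda[\mathbf F]$ is the unique positive definite solution of $\mathbb E[\log(\Lambda^{-1/2}\mathbf F\Lambda^{-1/2})]=\mathbf 0$. This equation shows that the mean fixes constant matrices and is positively homogeneous. Taking its trace gives
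$$\log\det\Lambda[\mathbf F]=\mathbb E[\log\det\mathbf F].\tag{13}$$
Lawson & Lim (2011) prove that the weighted Karcher mean is monotone and jointly concave in the positive semidefinite order. With homogeneity, this gives
$$\mathbf F\preceq\mathbf G\ \Rightarrow\ \Lambda[\mathbf F]\preceq\Lambda[\mathbf G],\qquad \Lambda[\mathbf F]+\Lambda[\mathbf G]\preceq\Lambda[\mathbf F+\mathbf G]\tag{14}$$
for any two such matrices on a common probability space.

**Construction.** Let $T_i$ be the coalition chosen by the gate mechanism, and put $\bar\Pi_i\triangleq\Lambda[\Pi(D_{T_i})]$. Let $\mathbf X$ and $\mathbf y$ be the input matrix and output vector of the other parties. By (14), the matrix $\mathbf Q\triangleq\bar\Pi_i-\Pi(D_i)$ satisfies $\mathbf 0\preceq\mathbf Q\preceq\mathbf X^\top\mathbf X$.

Set $\mathbf B\triangleq\mathbf Q^{1/2}\mathbf X^\dagger$, where $\mathbf X^\dagger$ is the pseudoinverse. Since $\ker\mathbf X\subseteq\ker\mathbf Q$, we have $\mathbf B\mathbf X=\mathbf Q^{1/2}$. Also, $\mathbf B^\top\mathbf B\preceq(\mathbf X\mathbf X^\dagger)^\top\mathbf X\mathbf X^\dagger\preceq\mathbf I$, so $\mathbf B\mathbf B^\top\preceq\mathbf I$. Give party $i$ its own data and
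$$\mathbf z_i\triangleq\mathbf B\mathbf y+\mathcal N(\mathbf 0,\ \mathbf I-\mathbf B\mathbf B^\top).$$
Given $\theta$, this vector has law $\mathcal N(\mathbf Q^{1/2}\theta,\mathbf I)$ and is independent of the party's own outputs. The posterior precision is therefore $\Pi(D_i)+\mathbf Q=\bar\Pi_i$. By (13), the reward has value $\frac12\log\det\bar\Pi_i=\mathbb E[v_{T_i}]=r_i^\psi$.

**Withholding.** Suppose that party $i$ submits $D'_i\subseteq D_i$, and let $\mathbf H\triangleq\Pi(D_i)-\Pi(D'_i)$. After training on the withheld records, its precision is $\bar\Pi'_i+\mathbf H$. Appendix B.3 gives $T'_i\subseteq T_i$ for every seed, so
$$\Pi(D'_{T'_i})+\mathbf H\ \preceq\ \Pi(D_{T_i}).$$
For $\epsilon>0$, the matrix $\mathbf H+\epsilon\mathbf I$ is positive definite, and $\epsilon\mathbf I\preceq\epsilon\,\Pi(D_{T_i})$. By (14),
$$\bar\Pi'_i+\mathbf H+\epsilon\mathbf I\ \preceq\ \Lambda\bigl[\Pi(D'_{T'_i})+\mathbf H+\epsilon\mathbf I\bigr]\ \preceq\ (1+\epsilon)\,\bar\Pi_i .$$
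Letting $\epsilon\downarrow0$ and inverting gives $(\bar\Pi'_i+\mathbf H)^{-1}\succeq\bar\Pi_i^{-1}$. ∎
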